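\documentclass[a4paper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vmax}{V_{\max}}
\newcommand{\rmax}{R_{\max}}
\newcommand{\Cpi}{C_{\pi_*}}
\newcommand{\Cpia}{C_{\pi_*}^{(1)}}
\newcommand{\Ca}{C^{(1)}}
\newcommand{\Cb}{C^{(2)}}

\title{On a Simple Proof of some Performance Bounds for Policy Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Policy Search algorithms for discounted Markov Decision Processes whose greedy steps are accurate only on average over some distribution. The main theorem of \citet{S13} bounds the loss of one of them, Non-Stationary Direct Policy Iteration (NSDPI), with concentrability coefficients that involve no policy but the optimal one. We prove this theorem from one observation: NSDPI is \emph{exact} backward induction for a problem in which its errors are charged as tolls. Up to truncation, its loss is therefore at most what the optimal policy would pay in tolls. The same observation gives the bounds for Direct Policy Iteration (DPI), and averaging these over coin flips gives Scherrer's bound for Conservative Policy Iteration (CPI). As a by-product, we show that returning a random iterate of NSDPI removes a factor $\frac{1}{1-\gamma}\log\frac1\epsilon$ from its guarantee with the best coefficient.
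\end{abstract}

\section{Introduction}

Guarantees for approximate Dynamic Programming are usually obtained by error propagation: one derives a recursion for the distance to the optimal value function, and then solves it. This was first done in max-norm \citep{BT96}, and later in weighted norms, where concentrability coefficients appear \citep{M03,M07,LGM10}. These coefficients typically depend on where \emph{any} policy may lead the system. A notable exception is the guarantee of \citet{KL02} for CPI. Its coefficient $\Cpi$ depends only on where the optimal policy goes, but it requires $O(1/\epsilon^2)$ iterations when the greedy steps have accuracy $\epsilon$.

The main result of \citet[Theorem~4]{S13} is that NSDPI combines such a coefficient with a geometric rate. After $k$ iterations with errors $\epsilon_1,\dots,\epsilon_k$, its loss is at most
\begin{equation}\label{eq:intro}
\min\left\{\frac{\Cpia}{1-\gamma}\max_{1\le i\le k}\epsilon_i,\ \frac{\Cpi}{1-\gamma}\sum_{i=1}^k\epsilon_i\right\}+2\gamma^k\vmax .
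\end{equation}
The shortest proof we know of is the original one, repeated in \citet{S14}, and it proceeds by error propagation. Our purpose is to show that there is no need to set up a recursion for the loss. Subtract the errors of the algorithm from the rewards, as if they were tolls. The value computed by NSDPI is then the \emph{optimal} value of the modified problem. It is thus at least what the original optimal policy earns in that problem, namely its usual rewards minus its tolls. Bounding these tolls gives \eqref{eq:intro}, and no other policy enters the coefficients because no other policy is ever charged.

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:nsdpi} states the main theorem, whose whole proof is Appendix~\ref{app:nsdpi}, and compares this proof with earlier ones. Sections~\ref{sec:dpi} and~\ref{sec:cpi} carry the argument over to the two other original theorems of \citet{S13}, on DPI and CPI. The remaining theorem of that paper restates the result of \citet{KL02}; we neither use it nor reprove it.

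\section{Background}\label{sec:back}

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a Markov Decision Process (MDP) with a possibly infinite state space, finitely many actions, a reward $r:\mathcal S\to[-\rmax,\rmax]$ and a discount factor $\gamma\in(0,1)$. Put $\vmax=\rmax/(1-\gamma)$. Functions on $\mathcal S$ are bounded and measurable, inequalities between them are pointwise, and $\nu f$ denotes the integral of $f$ against a measure $\nu$.

A stationary policy $\pi$ has a transition kernel $P_\pi$, a Bellman operator $T_\pi v=r+\gamma P_\pi v$ and a value $v_\pi=\sum_{t\ge0}(\gamma P_\pi)^tr$. The operator $T_\pi$ is affine and monotone. We write $Tv=\max_\pi T_\pi v$, and fix an optimal policy $\pi_*$, with value $v_*$.

Given a distribution $\nu$ and a function $v$, the approximate greedy operator $\G_\epsilon(\nu,v)$ returns an arbitrary policy $\pi$ such that
\begin{equation}\label{eq:greedy}
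\nu(Tv-T_\pi v)\le\epsilon .
\end{equation}
The loss of a policy with value $v$ is $\mu(v_*-v)$, for a fixed initial distribution $\mu$. We denote by
\[
\mu_t=\mu(\gamma P_{\pi_*})^t
\]
the discounted law of the state at time $t$ under $\pi_*$. It has mass $\gamma^t$, and $\mu v_*=\sum_{t\ge0}\mu_tr$. Empty sums and maxima are $0$, and a bound whose coefficient is infinite is read as $+\infty$.

\section{Non-Stationary Direct Policy Iteration (NSDPI)}\label{sec:nsdpi}

NSDPI (Algorithm~\ref{alg:nsdpi}) is an infinite-horizon form of Policy Search by Dynamic Programming \citep{BKNS03}, and a close relative of an algorithm of \citet{SL12}. It builds the $k$-step policy $\sigma_k=\pi_k\pi_{k-1}\dots\pi_1$, which acts with $\pi_k$ first and with $\pi_1$ last. Its value $v_{\sigma_k}=T_{\pi_k}\cdots T_{\pi_1}r$ counts the rewards at times $0,\dots,k$. We write $\sigma_k\dots$ for any infinite-horizon policy that starts with $\sigma_k$.

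\begin{algorithm}[ht]
\caption{NSDPI}\label{alg:nsdpi}
\begin{algorithmic}
\STATE Start from the empty policy $\sigma_0$, whose value is $r$.
\FOR{$j=1,2,\dots$}
\STATE $\pi_j\leftarrow\G_{\epsilon_j}(\nu,v_{\sigma_{j-1}})$ and $\sigma_j\leftarrow\pi_j\sigma_{j-1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The coefficients below are those of \citet{S13}.

\begin{definition}\label{def:star}
Let $c_{\pi_*}(t)$, for $t\ge0$, and $\Cpi$ be the least constants in $[1,\infty]$ for which
\[
\mu_t\le\gamma^tc_{\pi_*}(t)\,\nu\qquad\text{and}\qquad\sum_{t\ge0}\mu_t\le\frac{\Cpi}{1-\gamma}\,\nu ,
\]
and let $\Cpia=(1-\gamma)\sum_{t\ge0}\gamma^tc_{\pi_*}(t)$.
\end{definition}

The main theorem is \eqref{eq:intro}, here with a last term that is smaller by a factor $\gamma$.

\begin{theorem}\label{th:nsdpi}
For every $k\ge0$ and every continuation of the policy $\sigma_k$ built by NSDPI,
\begin{align*}
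\mu(v_*-v_{\sigma_k\dots})&\le\frac{\Cpia}{1-\gamma}\max_{1\le i\le k}\epsilon_i+2\gamma^{k+1}\vmax,\\
\mu(v_*-v_{\sigma_k\dots})&\le\frac{\Cpi}{1-\gamma}\sum_{i=1}^k\epsilon_i+2\gamma^{k+1}\vmax .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nsdpi}, which uses nothing beyond the definitions above.
\end{proof}

In the second bound, each error is paid at a single time $t$, although $\Cpi$ would cover paying it at all times. The same budget thus covers many iterates at once, which gives the following.

\begin{theorem}\label{th:avg}
For every $k\ge1$, the policies built by NSDPI satisfy
\[
\frac1k\sum_{n=k+1}^{2k}\mu(v_*-v_{\sigma_n\dots})\le\frac{2\Cpi}{1-\gamma}\max_{1\le i\le2k}\epsilon_i+2\gamma^{k}\vmax .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

Since $\gamma^k\le e^{-(1-\gamma)k}$, a logarithmic number of iterations is enough in both theorems.

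\begin{corollary}\label{cor:nsdpi}
Suppose that $\epsilon_i\le\epsilon$ for all $i$, where $0<\epsilon<2\vmax$. Let $k=\lceil\frac{1}{1-\gamma}\log\frac{2\vmax}{\epsilon}\rceil$, and draw $N$ uniformly from $\{k+1,\dots,2k\}$, independently of the run. Then
\[
\mu(v_*-v_{\sigma_k\dots})\le\left(\frac{\min\{\Cpia,\,k\Cpi\}}{1-\gamma}+1\right)\epsilon
\qquad\text{and}\qquad
\E\,\mu(v_*-v_{\sigma_N\dots})\le\left(\frac{2\Cpi}{1-\gamma}+1\right)\epsilon .
\]
\end{corollary}

The factor $k$ in front of $\Cpi$ appears in \citet{S13,S14} and in the multiple-step extension of \citet{EDSM18}. The random iterate replaces it by $2$.

\begin{remark}\label{rem:tight}
For the last iterate, the term $\frac{\Cpi}{1-\gamma}\sum_i\epsilon_i$ can be attained. For all $\gamma$ and $k$ there is a run with $\Cpi=1$ and $\epsilon_1=\dots=\epsilon_k=\epsilon>0$ whose loss is exactly $\frac{k\epsilon}{1-\gamma}$, while $\gamma^k\vmax=\frac{\epsilon}{(1-\gamma)^2}$. The example is in Appendix~\ref{app:avg}.
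\end{remark}

Let us compare our proof of Theorem~\ref{th:nsdpi} with the earlier ones. \citet{S13,S14} starts from the fixed-point equation of $v_*$ and adds and subtracts $T_{\pi_*}v_{\sigma_{k-1}}$ to obtain a recursion for the loss. He solves it by induction, bounds the initial loss, changes measure, and accounts for the continuation of $\sigma_k$. The finite-horizon analysis of \citet{BKNS03} goes through a performance difference identity. Our proof has no fixed-point equation, no decomposition of the loss and no initial loss to bound. Its only step across iterations is the comparison that underlies backward induction \citep{B57}: fixing the actions cannot do better than maximizing over them. We reach the same weighted sum of errors as Scherrer, and the final change of measure is his. As his proof was already short, the saving in length is modest for this theorem; it is much larger for CPI.

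Regarding an inexact computation as an exact one on modified data is the principle of backward error analysis. In offline reinforcement learning, \citet{ZWB21} and \citet{XCJMA21} use it to treat an approximate evaluation of a policy as its true value for a perturbed reward. We borrow this idea and apply it to the greedy step. Returning a random iterate is also a standard device, used for instance in those two papers. For algorithms that minimize a Bellman error, \citet{XJ20} obtain bounds that are linear in $\frac1{1-\gamma}$ with occupancy-based coefficients, and they separate these from per-step coefficients on a chain like the one behind Remark~\ref{rem:tight}.

\section{Direct Policy Iteration (DPI)}\label{sec:dpi}

DPI \citep{LP03,FYG06,LGM10} keeps one stationary policy. From an initial $\pi_0$, it iterates
\[
\pi_j\leftarrow\G_{\epsilon_j}(\nu,v_{\pi_{j-1}}).
\]
An error is now repeated along the whole trajectory of the new policy, so the coefficients must take all policies into account.

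\begin{definition}\label{def:all}
For $i\ge0$, let $c(i)$ be the least constant in $[1,\infty]$ such that $\mu P_{\pi_1}\cdots P_{\pi_i}\le c(i)\nu$ whatever the deterministic policies $\pi_1,\dots,\pi_i$. With $W_t=\sum_{i\ge t}\gamma^ic(i)$, let
\[
\Ca=(1-\gamma)W_0\qquad\text{and}\qquad\Cb=(1-\gamma)^2\sum_{t\ge0}W_t .
\]
\end{definition}

The inequality that defines $c(i)$ extends to stochastic policies, since their kernels are averages of kernels of deterministic ones. From now on we write $\Delta=\|v_*-v_{\pi_0}\|_\infty$.

\begin{theorem}\label{th:dpi}
For every $k\ge0$, the policy $\pi_k$ of DPI satisfies
\[
\mu(v_*-v_{\pi_k})\le\min\left\{\frac{\Cb}{(1-\gamma)^2}\max_{1\le i\le k}\epsilon_i,\ \frac{\Ca}{1-\gamma}\sum_{i=1}^k\epsilon_i\right\}+\gamma^k\Delta .
\]
\end{theorem}
\begin{proof}
The argument is that of Theorem~\ref{th:nsdpi} with a larger toll; see Appendix~\ref{app:dpi}.
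\end{proof}

The bound with $\Cb$ is due to \citet{LGM10}, and the one with $\Ca$ to \citet{S13}.

\begin{remark}\label{rem:delta}
Theorem~1 of \citet{S13} has $\vmax$ in place of $\Delta$. For nonnegative rewards $\Delta\le\vmax$, so Theorem~\ref{th:dpi} contains that statement. For signed rewards the statement needs a correction such as ours. Take states $0,\dots,k$ with reward $-\rmax$, in which one may stay or advance by one, and an absorbing state $k+1$ with reward $\rmax$. Let $\mu$ be concentrated on $0$, let $\nu$ be uniform, and let $\pi_0$ always stay. With exact greedy steps and ties resolved by staying, $\pi_j$ advances only from the states $k-j+1,\dots,k$. The coefficients are finite and the errors vanish, yet $\pi_k$ loses $2\gamma^{k+1}\vmax$, which exceeds $\gamma^k\vmax$ when $\gamma>\frac12$.
\end{remark}

\section{Conservative Policy Iteration (CPI)}\label{sec:cpi}

CPI \citep{KL02} calls the greedy operator with the occupancy measure $d_{\pi,\nu}=(1-\gamma)\nu(I-\gamma P_\pi)^{-1}$ of its current policy, and moves only part of the way towards the result:
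\[
\pi'_j\leftarrow\G_{\epsilon_j}(d_{\pi_{j-1},\nu},v_{\pi_{j-1}}),\qquad\pi_j\leftarrow(1-\alpha_j)\pi_{j-1}+\alpha_j\pi'_j .
\]
We allow arbitrary stepsizes $\alpha_j\in[0,1]$. They may be adaptive, as in the original algorithm, or constant.

\begin{theorem}\label{th:cpi}
Every policy $\pi_k$ generated by CPI satisfies
\[
\mu(v_*-v_{\pi_k})\le\min\left\{\frac{\Cb}{(1-\gamma)^3}\max_{1\le i\le k}\epsilon_i,\ \frac{\Ca}{(1-\gamma)^2}\sum_{i=1}^k\alpha_i\epsilon_i\right\}+e^{-(1-\gamma)\sum_{i=1}^k\alpha_i}\Delta .
\]
\end{theorem}
\begin{proof}
A step of size $\alpha_j$ is the expectation of a full step taken with probability $\alpha_j$, so it suffices to average the bound for DPI. The details are in Appendix~\ref{app:cpi}.
\end{proof}

The bound with $\Ca$ is Theorem~3 of \citet{S13}, with $\Delta$ as in Remark~\ref{rem:delta}. The minus sign in the exponent is missing from the statement there, but present in its proof. That proof expands products of the operators $(1-\alpha_j)I+\alpha_j\gamma P_{\pi_*}$ over subsets of the iterations, and then collapses a fourfold sum. The weights of those subsets are the probabilities of our coin flips, and linearity of expectation replaces the computation. The bound with $\Cb$ comes at no extra cost. For exact greedy steps, a short max-norm analysis was given by \citet{BR21}.

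\section{Discussion, Conclusion and Future Work}

We have obtained the three original theorems of \citet{S13} by asking what the optimal policy would pay if the errors of the algorithm were tolls. Figure~\ref{fig:sum} shows the only thing that changes from one algorithm to the next. The toll of NSDPI is the greedy error itself, whereas those of DPI and CPI accumulate it along the trajectories of the new policy. This accounts for the difference between their coefficients.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|c|c|}
\hline
& Toll & Charged & Cost at time $t$, at most & Reference\\
\hline\hline
NSDPI & $e_j$ & always & $\min\{\gamma^tc_{\pi_*}(t),\frac{\Cpi}{1-\gamma}\}\,\epsilon_j$ & Theorem~\ref{th:nsdpi}\\
\hline
DPI & $(I-\gamma P_{\pi_j})^{-1}e_j$ & always & $W_t\,\epsilon_j$ & Theorem~\ref{th:dpi}\\
\hline
CPI & $(I-\gamma P_{\pi_j})^{-1}e_j$ & with prob.\ $\alpha_j$ & $\frac{W_t}{1-\gamma}\,\epsilon_j$ & Theorem~\ref{th:cpi}\\
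\hline
\end{tabular}
\caption{The toll of iteration $j$, where $e_j$ is the pointwise error of its greedy step.}\label{fig:sum}
\end{figure}

To our knowledge, Theorem~\ref{th:avg} is new. It gives at the same time the coefficient $\Cpi$, a linear dependence on $\frac1{1-\gamma}$ and a logarithmic number of iterations. Like the results we have reproved, it takes the accuracy of the greedy operator as given. A natural next step is to combine it with a finite-sample analysis of that operator.

\appendix

\section{Proof of Theorem~\ref{th:nsdpi}}\label{app:nsdpi}

By \eqref{eq:greedy}, the values computed by NSDPI satisfy
\[
v_{\sigma_0}=r,\qquad v_{\sigma_j}=Tv_{\sigma_{j-1}}-e_j,\qquad\text{with } e_j\ge0\text{ and }\nu e_j\le\epsilon_j .
\]
This is exact backward induction for the problem that ends at time $k$ and charges the toll $e_{k-t}$ at each time $t<k$. Playing $\pi_*$ in that problem replaces every $T$ by the smaller, monotone operator $T_{\pi_*}$, which can only lower the result:
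\begin{equation}\label{eq:compare}
\mu v_{\sigma_k}\ \ge\ \underbrace{\sum_{t\le k}\mu_tr}_{\text{rewards of }\pi_*}-\underbrace{\sum_{t<k}\mu_te_{k-t}}_{\text{tolls of }\pi_*}.
\end{equation}
Under any policy, the rewards after time $k$ contribute at most $\gamma^{k+1}\vmax$ in absolute value. Hence
\begin{equation}\label{eq:tolls}
\mu(v_*-v_{\sigma_k\dots})\le\sum_{t<k}\mu_te_{k-t}+2\gamma^{k+1}\vmax .
\end{equation}
The first bound follows from $\mu_t\le\gamma^tc_{\pi_*}(t)\nu$, and the second from $\mu_t\le\frac{\Cpi}{1-\gamma}\nu$. \qed

\section{Proof of Theorem~\ref{th:avg} and Remark~\ref{rem:tight}}\label{app:avg}

Add up \eqref{eq:tolls} for the iterations $n=k+1,\dots,2k$. Each term $\mu_te_j$ is nonnegative and occurs at most once, namely for $n=t+j$. The tolls therefore total at most
\[
\Big(\sum_{t\ge0}\mu_t\Big)\Big(\sum_{j=1}^{2k}e_j\Big)\le\frac{\Cpi}{1-\gamma}\sum_{j=1}^{2k}\epsilon_j .
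\]
Dividing by $k$ proves the theorem. \qed

\medskip
For the remark, take the states $(t,b)\in\mathbb N\times\{0,1\}$, with reward $b$. From $(t,b)$, a safe action leads to $(t+1,1)$. A risky action leads to $(t+1,0)$ with probability $\min\{1,\gamma^{k-1-t}\}$, and to $(t+1,1)$ otherwise. Let $\mu$ be concentrated on $(0,1)$, let $\pi_*$ always be safe, and let $\nu(t,1)=(1-\gamma)\gamma^t$, so that $\Cpi=1$.

For $1\le j\le k$, let $\pi_j$ be risky exactly when $t=k-j$. Since policies and transitions ignore $b$, we have $v_{\sigma_{j-1}}(t,1)-v_{\sigma_{j-1}}(t,0)=1$ for all $t$. Thus $e_j$ equals $\gamma^j$ when $t=k-j$ and $0$ elsewhere, and $\nu e_j=(1-\gamma)\gamma^k=:\epsilon$. The policy $\sigma_k$ is risky at every time $t<k$. Continued safely, it loses
\[
\sum_{t<k}\gamma^{t+1}\gamma^{k-1-t}=k\gamma^k=\frac{k\epsilon}{1-\gamma}.
\]
Finally $\rmax=1$, so $\gamma^k\vmax=\epsilon/(1-\gamma)^2$. \qed

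\section{Proof of Theorem~\ref{th:dpi}}\label{app:dpi}

The comparison \eqref{eq:compare} applies to any sequence such that $u_j\ge T_{\pi_*}u_{j-1}-g_j$ for $1\le j\le n$, and then reads $\mu u_n\ge\sum_{t<n}\mu_t(r-g_{n-t})+\mu_nu_0$. As $\mu v_*=\sum_{t<n}\mu_tr+\mu_nv_*$, when $u_0=v_{\pi_0}$ this gives
\begin{equation}\label{eq:general}
\mu(v_*-u_n)\le\sum_{t<n}\mu_tg_{n-t}+\gamma^n\Delta .
\end{equation}

It remains to identify the tolls. Write $v_j=v_{\pi_j}$ and
\[
e_j=Tv_{j-1}-T_{\pi_j}v_{j-1}\ge0,\qquad M_j=(I-\gamma P_{\pi_j})^{-1}=\sum_{i\ge0}(\gamma P_{\pi_j})^i,\qquad g_j=M_je_j .
\]
We have $v_j=M_jr$, and $M_jf\ge f$ whenever $f\ge0$. Since $Tv_{j-1}\ge T_{\pi_{j-1}}v_{j-1}=v_{j-1}$, the usual policy improvement computation gives
\begin{equation}\label{eq:improve}
v_j-v_{j-1}=M_j(T_{\pi_j}v_{j-1}-v_{j-1})=M_j(Tv_{j-1}-v_{j-1})-g_j\ge Tv_{j-1}-v_{j-1}-g_j .
\end{equation}
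So \eqref{eq:general} holds with $u_j=v_j$ and $n=k$. By Definition~\ref{def:all}, $\mu_tg_j\le W_t\,\nu e_j\le W_t\epsilon_j$. The two bounds follow from $\sum_tW_t=\frac{\Cb}{(1-\gamma)^2}$ and $W_t\le\frac{\Ca}{1-\gamma}$. \qed

\section{Proof of Theorem~\ref{th:cpi}}\label{app:cpi}

Fix a run of CPI, so that its policies and stepsizes are constants. Define $v_j$, $M_j$ and $g_j$ as in Appendix~\ref{app:dpi}, now with $e_j=Tv_{j-1}-T_{\pi'_j}v_{j-1}$. Since $d_{\pi_{j-1},\nu}\ge(1-\gamma)\nu$, we have $\mu_tg_j\le W_t\,\nu e_j\le\frac{W_t}{1-\gamma}\epsilon_j$. Moreover $T_{\pi_j}v_{j-1}-v_{j-1}=\alpha_j(Tv_{j-1}-v_{j-1}-e_j)$, so the computation \eqref{eq:improve} yields
\begin{equation}\label{eq:damped}
v_j\ge(1-\alpha_j)v_{j-1}+\alpha_j(T_{\pi_*}v_{j-1}-g_j).
\end{equation}

Draw independent coins $\xi_j\in\{0,1\}$ with $\E\xi_j=\alpha_j$. Starting from $u_0=v_0$, set $u_j=T_{\pi_*}u_{j-1}-g_j$ if $\xi_j=1$, and $u_j=u_{j-1}$ otherwise. As $T_{\pi_*}$ is affine and $\xi_j$ is independent of $u_{j-1}$, the functions $\E u_j$ satisfy \eqref{eq:damped} with equality. By monotonicity, $v_k\ge\E u_k$.

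For each outcome of the coins, apply \eqref{eq:general} to the $n=\sum_{j\le k}\xi_j$ steps that are actually taken. With the same two estimates on $W_t$ as before,
\[
\mu(v_*-u_k)\le\min\left\{\frac{\Cb}{(1-\gamma)^3}\max_{1\le j\le k}\epsilon_j,\ \frac{\Ca}{(1-\gamma)^2}\sum_{j=1}^k\xi_j\epsilon_j\right\}+\gamma^n\Delta .
\]
Taking expectations proves the theorem, because $\E\gamma^n=\prod_{j\le k}\big(1-(1-\gamma)\alpha_j\big)\le e^{-(1-\gamma)\sum_{j\le k}\alpha_j}$. \qed

\end{document}
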